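\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Hyperfast Second-Order Convergence from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kamzolov and Gasnikov that gradients and Hessians suffice to minimize a convex function with Lipschitz third derivative at the rate $N^{-5}$, up to logarithmic factors. The proof uses two known tools: the damped Monteiro--Svaiter step of Carmon et al., and Nesterov's solution of proximal subproblems by the Bregman gradient method. The new ingredient is a choice of weights for which the rate follows by summing one linear inequality. No line search, restart or case distinction is needed, and the distance $R$ to a solution need not be known. Accuracy $\e$ is reached with $\lceil 5(L_3R^4/\e)^{1/5}\rceil$ Hessians and a logarithmic number of gradients per Hessian.
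\end{abstract}

\section{Introduction}

Nesterov \cite{NesImpl} showed that a suitably regularized Taylor polynomial of a convex function is convex, which made tensor methods implementable. Inside the accelerated scheme of Monteiro and Svaiter \cite{MS}, steps of order $p$ converge at the rate $k^{-(3p+1)/2}$, at the price of a line search in every iteration \cite{Bubeck,Joint}. The exponent cannot be improved \cite{ASS}.

In 2020 Nesterov \cite{NesSuper} found that a third-order step can be carried out with one Hessian and logarithmically many gradients. Kamzolov and Gasnikov \cite[Theorem~2]{KG} joined this to the Monteiro--Svaiter scheme and obtained the \emph{hyperfast} bound. If $f$ is convex, its third derivative is $L_3$-Lipschitz, and the starting point is at distance $R$ from a minimizer, then accuracy $\e$ can be reached with
\begin{equation}\label{eq:target}
\tilde O\Big(\Big(\frac{L_3R^4}{\e}\Big)^{1/5}\Big)\ \text{Hessians and}\quad
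\tilde O\Big(\Big(\frac{L_3R^4}{\e}\Big)^{1/5}\log\frac{G+H}{\e}\Big)\ \text{gradients}.
\end{equation}
Here $\tilde O$ hides logarithmic factors, and $G$, $H$ bound the norms of the gradients and Hessians at the points of the outer method. Their proof takes the growth of the weights and the line search from \cite{Bubeck}, and an inner solver with finite-difference errors from \cite{NesSuper}. Nesterov \cite{NesSearch} reached the same exponent with a search along a segment.

Kovalev and Gasnikov \cite{KovGas} and Carmon et al.\ \cite{Carmon} later removed the search from the Monteiro--Svaiter scheme. The method of \cite{Carmon} guesses a step size and damps the step when the guess is too large. It gives \eqref{eq:target} with no logarithm in the number of Hessians. Its analysis charges one kind of iteration to another, applies a reverse H\"older inequality and solves a nonlinear recursion. When $R$ is known, one can instead count damped and undamped steps separately. Adil et al.\ \cite{Adil} and Chen et al.\ \cite{Chen} do so over epochs in which the weight doubles. Dorn \cite[Lemma~2.2]{Dorn} also fixes the number of steps in advance and needs only one such count. His is the shortest earlier analysis of the outer loop that we know.\footnote{By a longer argument with restarts and extrapolated starting points, \cite[Theorem~1.2]{Dorn} also removes the logarithmic factor from the total number of queries, leaving an additive double logarithm. We do not reprove that stronger result.} To give \eqref{eq:target}, each of these outer loops needs an inner solver that meets a relative stopping test. In \cite[Section~4]{Chen} this involves a ball constraint, bounds over a sublevel set and separate treatment of small gradients.

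In this paper we prove \eqref{eq:target} from convexity and Taylor's formula alone. We do so for a simplified method, with the assumptions and the oracle of \cite{KG} and with $x_0$, $L_3$, $\e$ as its only inputs. As usual, the error after $k$ steps is at most $R^2/(2A_k)$ for a certain weight $A_k$, and the task is to show that $A_k$ grows like $k^5$. We fix the momentum coefficients in advance, add a quadratic term to the quartic proximal term, and damp \emph{every} step by the same formula. Then the increase of $k^5/A_k$ in one step is at most a constant times the decrease of the standard energy, and summation gives the rate. The quadratic term also shortens the inner analysis: the subproblem is strongly convex, so the stopping test is met in logarithmic time however short the step is.

The damped update and Lemma~\ref{lem:energy} are from \cite{Carmon}. Applying the Bregman gradient method \cite{BBT,LFN} to a proximal subproblem, instead of a Taylor model, is due to Nesterov \cite{NesProx}. A quadratic plus quartic subproblem appears in \cite{Chen}, where the quadratic term absorbs errors in the Hessian and is also used to relax the stopping test. A damped scheme with a similar additive regularization coefficient is used for stochastic cubic Newton steps in \cite{Agafonov}. What we believe to be new is the rule for the weights and the telescoping argument (Lemma~\ref{lem:b} and Theorem~\ref{thm:outer}). Everything we use is proved below.

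Section~\ref{sec:outer} presents the outer method and its rate. Section~\ref{sec:inner} solves the subproblem and completes the proof of \eqref{eq:target}. Section~\ref{sec:search}, which that proof does not need, applies the same idea to the original outer loop of \cite{KG} for every order $p\ge2$. Section~\ref{sec:concl} concludes.

\section{Inexact Damped Accelerated Proximal Method}\label{sec:outer}

Let $\|\cdot\|$ denote the Euclidean norm on $\R^n$ and the induced norms of matrices and multilinear forms. We minimize a convex function $f:\R^n\to\R$ that has a minimizer $x_*$ and satisfies
\begin{equation}\label{eq:lip}
\|D^3f(x)-D^3f(y)\|\le L\|x-y\|,\qquad L=L_3>0.
\end{equation}
Write $\Delta(x)=f(x)-f(x_*)$ and $R=\|x_0-x_*\|$, and assume $R>0$.

The state of the method is a weight $A_k\ge0$ and two points $x_k,y_k$. A trial weight $\bar A>A_k$ determines a momentum coefficient, a step size and a center:
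\begin{equation}\label{eq:center}
\tau=1-A_k/\bar A,\qquad \lambda=\tau^2\bar A,\qquad \tilde x_k=(1-\tau)y_k+\tau x_k .
\end{equation}
Given a step $h\in\R^n$ and a damping factor $\theta\in(0,1]$, put $z=\tilde x_k+h$, $g=\nabla f(z)$ and
\begin{equation}\label{eq:update}
A_{k+1}=(1-\theta)A_k+\theta\bar A,\quad
y_{k+1}=\frac{(1-\theta)A_ky_k+\theta\bar Az}{A_{k+1}},\quad
x_{k+1}=x_k-\theta\tau\bar A g .
\end{equation}
We take for $h$ an approximate minimizer of
\[
F(h)=f(\tilde x_k+h)+\psi(h),\qquad \psi(h)=\frac{1}{2\lambda}\|h\|^2+\frac L4\|h\|^4,
\]
in the sense that
\begin{equation}\label{eq:test}
\lambda\|\nabla F(h)\|\le\tfrac12\|h\|.
\end{equation}

\begin{algorithm}[H]
\caption{Inexact Damped Accelerated Proximal Method}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $L$ and $b_0>0$. Set $A_0=0$, $y_0=x_0$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $\bar A=(k+1)^5/b_k$ and define $\tau,\lambda,\tilde x_k$ by \eqref{eq:center}.
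\STATE Find $h$ satisfying \eqref{eq:test}.
\STATE Apply \eqref{eq:update} with $\theta=1/(1+\lambda L\|h\|^2)$, and set $b_{k+1}=(k+1)^5/A_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first lemma is the standard estimate for the energy
\[
\Phi_k=A_k\Delta(y_k)+\tfrac12\|x_k-x_*\|^2 .
\]

\begin{lemma}\label{lem:energy}
For any differentiable convex $f$, every step of the form \eqref{eq:center}, \eqref{eq:update} satisfies
\[
\Phi_k-\Phi_{k+1}\ge\frac{\|h\|^2-\|h+\theta\lambda g\|^2}{2\tau^2}.
\]
\end{lemma}

\begin{proof}
Let $a=\tau\bar A=\bar A-A_k$, so that $\bar A\tilde x_k=A_ky_k+ax_k$. Jensen's inequality and then the gradient inequality at $z$ give
\begin{align*}
A_{k+1}\Delta(y_{k+1})-A_k\Delta(y_k)
&\le\theta A_k\big(f(z)-f(y_k)\big)+\theta a\big(f(z)-f(x_*)\big)\\
&\le\theta\la g,\bar Az-A_ky_k-ax_*\ra
=\theta\bar A\la g,h\ra+\theta a\la g,x_k-x_*\ra .
\end{align*}
The second term of the energy changes by $-\theta a\la g,x_k-x_*\ra+\frac12\theta^2a^2\|g\|^2$. Adding the two and using $\lambda=\tau^2\bar A$, we get
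\[
\Phi_{k+1}-\Phi_k\le\theta\bar A\la g,h\ra+\tfrac12\theta^2a^2\|g\|^2
=\frac{\|h+\theta\lambda g\|^2-\|h\|^2}{2\tau^2}. \qedhere
\]
\end{proof}

Without damping, $b_k$ would stay constant. The second lemma bounds its increase in terms of the same quantity $\|h\|^2/\tau^2$.

\begin{lemma}\label{lem:b}
Every iteration of Algorithm~\ref{alg:outer} satisfies $\tau\le5/(k+1)$ and
\[
0\le b_{k+1}-b_k\le5^5L\,\frac{\|h\|^2}{\tau^2}.
\]
\end{lemma}

\begin{proof}
Since $A_k=k^5/b_k$, Bernoulli's inequality gives $\tau=1-\big(1-\frac1{k+1}\big)^5\le\frac5{k+1}$. By \eqref{eq:update}, we have $\bar A-A_{k+1}=(1-\theta)\tau\bar A$ and $A_{k+1}\ge\theta\bar A$. Also $(1-\theta)/\theta=\tau^2\bar AL\|h\|^2$ by the choice of $\theta$. Hence
\[
0\le\frac1{A_{k+1}}-\frac1{\bar A}=\frac{(1-\theta)\tau}{A_{k+1}}
\le\frac{1-\theta}{\theta}\cdot\frac{\tau}{\bar A}=\tau^3L\|h\|^2 .
\]
Multiply by $(k+1)^5$, which is at most $5^5/\tau^5$.
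\end{proof}

Together the two lemmas give the rate.

\begin{theorem}\label{thm:outer}
For every $k\ge1$, Algorithm~\ref{alg:outer} satisfies
\[
f(y_k)-f(x_*)\le\frac{b_0R^2}{2k^5}+\frac23\,LR^4\Big(\frac5k\Big)^5 .
\]
\end{theorem}

\begin{proof}
By the choice of $\theta$, we have $\nabla F(h)=g+h/(\theta\lambda)$. Thus \eqref{eq:test} gives $\|h+\theta\lambda g\|\le\frac12\|h\|$, and Lemma~\ref{lem:energy} gives $\Phi_k-\Phi_{k+1}\ge\frac38\|h\|^2/\tau^2$. By Lemma~\ref{lem:b},
\begin{equation}\label{eq:key}
b_{k+1}-b_k\le\tfrac83\,5^5L\,(\Phi_k-\Phi_{k+1}).
\end{equation}
Since $0\le\Phi_k\le\Phi_0=R^2/2$, summation yields $b_k\le b_0+\frac43\,5^5LR^2$. Finally, $\Delta(y_k)\le\Phi_k/A_k\le b_kR^2/(2k^5)$.
\end{proof}

\section{Search-Free Hyperfast Second-Order Method}\label{sec:inner}

It remains to meet \eqref{eq:test} with one Hessian. Fix an outer iteration and define a scaling function and its Bregman distance:
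\[
\rho(h)=\tfrac12\la\nabla^2f(\tilde x_k)h,h\ra+\psi(h),\qquad
\beta(u,h)=\rho(h)-\rho(u)-\la\nabla\rho(u),h-u\ra .
\]
Both $F$ and $\rho$ are $\lambda^{-1}$-strongly convex, because
\begin{equation}\label{eq:psi}
\nabla^2\psi(h)=(\lambda^{-1}+L\|h\|^2)I+2Lhh^{\top}.
\end{equation}

\begin{algorithm}[H]
\caption{Bregman Gradient Method for Line 4 of Algorithm~\ref{alg:outer}}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Compute $\nabla^2f(\tilde x_k)$ and set $u_0=0$.
\FOR{$i=0,1,2,\dots$}
\STATE Compute $\nabla F(u_i)$. If $h=u_i$ satisfies \eqref{eq:test}, return it.
\STATE Define $u_{i+1}$ by $\nabla\rho(u_{i+1})=\nabla\rho(u_i)-\frac12\nabla F(u_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each pass through the loop uses one gradient of $f$, and the last of these is the vector $g$ needed in \eqref{eq:update}. Line~4 makes no oracle calls.\footnote{The solution of $\nabla\rho(u)=v$ is $u(t)=(\nabla^2f(\tilde x_k)+(\lambda^{-1}+Lt)I)^{-1}v$, where $t\ge0$ is the root of the increasing function $t-\|u(t)\|^2$. One eigendecomposition per outer iteration reduces all these steps to scalar equations. As in \cite{KG}, we take the Bregman step to be computed exactly.}

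The next lemma is the only place where \eqref{eq:lip} is used. It is a form of Nesterov's observation that convexity lets the Hessian control the third derivative \cite{NesImpl,NesProx}. The symmetric Taylor argument also appears in \cite[Section~4.3]{Dorn}.

\begin{lemma}\label{lem:rel}
For all $h$, we have $\frac12\nabla^2\rho(h)\preceq\nabla^2F(h)\preceq2\nabla^2\rho(h)$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $\nabla^2f(x\pm h)\preceq\nabla^2f(x)\pm D^3f(x)[h]+\frac L2\|h\|^2I$ for every $x$. Add these two inequalities and drop either Hessian on the left, as both are positive semidefinite. With \eqref{eq:psi}, this gives
\[
\nabla^2f(x\pm h)+\nabla^2\psi(h)\preceq2\nabla^2f(x)+L\|h\|^2I+\nabla^2\psi(h)\preceq2\big(\nabla^2f(x)+\nabla^2\psi(h)\big).
\]
Take $x=\tilde x_k$ with the plus sign, and $x=\tilde x_k+h$ with the minus sign.
\end{proof}

Linear convergence now follows by the usual argument \cite{LFN}, and strong convexity turns it into \eqref{eq:test}.

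\begin{lemma}\label{lem:inner}
Suppose that $\|\nabla f(\tilde x_k)\|\le G$, $\|\nabla^2f(\tilde x_k)\|\le H$ and $\kappa\ge1+\lambda(H+12L^{1/3}G^{2/3})$. Then Algorithm~\ref{alg:inner} stops after at most $14+11\ln\kappa$ gradient evaluations.
\end{lemma}

\begin{proof}
Let $u_*$ minimize $F$, and put $m_i(h)=F(u_i)+\la\nabla F(u_i),h-u_i\ra+2\beta(u_i,h)$. Integrating Lemma~\ref{lem:rel} along the segment from $u_i$ to $h$ gives
\[
F(h)\le m_i(h)\le F(h)+\tfrac32\beta(u_i,h).
\]
The function $m_i-2\rho$ is affine and $\nabla m_i(u_{i+1})=0$. Therefore
\begin{equation}\label{eq:contract}
2\beta(u_{i+1},u_*)=m_i(u_*)-m_i(u_{i+1})\le m_i(u_*)-F(u_*)\le\tfrac32\beta(u_i,u_*).
\end{equation}

Let $r=\|u_*\|$. Since $\nabla F(u_*)=0$ and $\nabla f$ is monotone,
\[
Lr^4\le\la\nabla\psi(u_*),u_*\ra=-\la\nabla f(\tilde x_k+u_*),u_*\ra\le-\la\nabla f(\tilde x_k),u_*\ra\le Gr .
\]
So $Lr^2\le L^{1/3}G^{2/3}$, and by \eqref{eq:psi} we have $\lambda\nabla^2\rho\preceq\kappa I$ on the ball $\|h\|\le2r$. Strong convexity and \eqref{eq:contract} give
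\[
\|u_i-u_*\|^2\le2\lambda\beta(u_i,u_*)\le(3/4)^i\,2\lambda\beta(0,u_*)\le(3/4)^i\kappa r^2 .
\]
If the method reaches $i=\lceil\log_{4/3}(25\kappa^3)\rceil$, then $\|u_i-u_*\|\le r/(5\kappa)$, so $\frac45r\le\|u_i\|\le2r$. On the same ball $\lambda\nabla^2F\preceq2\kappa I$ by Lemma~\ref{lem:rel}, and hence
\[
\lambda\|\nabla F(u_i)\|\le2\kappa\|u_i-u_*\|\le\tfrac25r\le\tfrac12\|u_i\|.
\]
The method therefore stops, having used $i+1\le14+11\ln\kappa$ gradients.
\end{proof}

We can now count the oracle calls.

\begin{theorem}\label{thm:main}
Let $f$ be convex with $L$-Lipschitz third derivative and a minimizer $x_*$, and let $\e>0$. Run Algorithm~\ref{alg:outer} with $b_0=\sqrt{L\e}$ and with Algorithm~\ref{alg:inner} as the inner solver. Then $f(y_k)-f(x_*)\le\e$ for all
\[
k\ge N=\Big\lceil5\Big(\frac{LR^4}{\e}\Big)^{1/5}\Big\rceil .
\]
The first $N$ iterations use $N$ Hessians and at most $N(14+11\ln\kappa)$ gradients, where
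\[
\kappa=1+\frac{25N^3\,(H+12L^{1/3}G^{2/3})}{\sqrt{L\e}}
\]
and $G$, $H$ bound the norms of the gradients and Hessians at $\tilde x_0,\dots,\tilde x_{N-1}$.
\end{theorem}

\begin{proof}
For $k\ge N$ we have $LR^4\le\e(k/5)^5$. The two terms in Theorem~\ref{thm:outer} are then at most $\e/(2\cdot5^{5/2})$ and $2\e/3$, and their sum is less than $\e$. For $k<N$, Lemma~\ref{lem:b} gives $\lambda=\tau^2(k+1)^5/b_k\le25N^3/b_0$, so Lemma~\ref{lem:inner} applies with the stated $\kappa$.
\end{proof}

This proves \eqref{eq:target}. To compare the logarithms, let $\e\le LR^4$; otherwise $N\le5$. Then $\kappa\le1+25N^3\big(HR^2/\e+12(GR/\e)^{2/3}\big)$, and the number of gradients is
\[
O\Big(N\log\Big(N+\frac{GR+HR^2}{\e}\Big)\Big)
\]
with an absolute constant. So the logarithmic factor that the line search contributes to both counts in \eqref{eq:target} is absent.\footnote{One may also take for $G$ and $H$ bounds on the ball of radius $9R$ about $x_*$. Write $h_k,\tau_k$ for the values at iteration $k$. The proof of Theorem~\ref{thm:outer} gives $\|x_k-x_*\|\le R$ and $\sum_k\|h_k\|^2/\tau_k^2\le\frac43R^2$. Since $\sum_k\tau_k^2\le25\pi^2/6$, the Cauchy--Schwarz inequality gives $\sum_k\|h_k\|\le8R$. By induction, $y_k$ and $\tilde x_k$ lie within $R+\sum_{j<k}\|h_j\|$ of $x_*$.}

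\section{Inexact Tensor Method with Line Search}\label{sec:search}

A telescoping sum also gives the rate of the original outer loop \cite[Algorithm~1 and Theorem~1]{KG}. In this section $f$ is convex with $L_p$-Lipschitz $p$th derivative, $p\ge2$. That method has a regularization parameter $H_p>0$ and an accuracy parameter $\gamma\ge0$. Put
\[
M=\frac{(p+1)H_p}{p!},\qquad \eta=\frac{L_p}{(p+1)H_p},\qquad c=\frac{1-2\gamma-\eta}{2}.
\]
We assume $c>0$, which is the strict form of the condition in \cite[Lemma~2]{KG}. In our notation, the method starts from $A_0=0$ and applies \eqref{eq:center}, \eqref{eq:update} with $\theta=1$. It searches for $\bar A$ and $h$ such that
\begin{equation}\label{eq:search}
\big\|\nabla\Omega(z)+M\|h\|^{p-1}h\big\|\le\gamma\|g\|,\qquad
\frac{p+1}{2p}\le t:=\lambda M\|h\|^{p-1}\le1,
\end{equation}
where $\Omega$ is the Taylor polynomial of $f$ of degree $p$ at $\tilde x_k$.

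\begin{theorem}\label{thm:search}
After $k\ge1$ such iterations,
\[
f(y_k)-f(x_*)\le\frac{(p+1)^{p+1}MR^{p+1}}{c^{(p-1)/2}\,k^{(3p+1)/2}}.
\]
\end{theorem}

\begin{proof}
Taylor's formula gives $\|g-\nabla\Omega(z)\|\le\eta M\|h\|^p$. By \eqref{eq:search}, the vector $w=\lambda g+th$ therefore satisfies $\|w\|\le\eta t\|h\|+\gamma(\|w\|+t\|h\|)$. Since $\frac12\le t\le1$,
\[
\|h+\lambda g\|\le(1-t)\|h\|+\frac{\eta+\gamma}{1-\gamma}\,t\|h\|\le(1-c)\|h\|.
\]
Let $m=2/(p-1)$ and $q=2m+2=m(p+1)$. From $t\ge\frac12$ and $\lambda=\tau^2A_{k+1}$ we get $\|h\|^2\ge(2M\tau^2A_{k+1})^{-m}$. Lemma~\ref{lem:energy} now gives
\[
\Phi_k-\Phi_{k+1}\ge\frac{c\|h\|^2}{2\tau^2}\ge\frac{c}{2(2M)^m}\cdot\frac1{\tau^qA_{k+1}^m}.
\]

Put $B_0=0$ and $B_k=k^{q+1}/A_k^m$ for $k\ge1$, and let $s=\tau/(p+1)$. Convexity of $v\mapsto v^{q+1}$ and Bernoulli's inequality give
\[
(k+1)^{q+1}\le\frac{k^{q+1}}{(1-s)^q}+\frac1{s^q},\qquad
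(1-s)^q\ge(1-\tau)^m=\frac{A_k^m}{A_{k+1}^m}.
\]
Dividing the first inequality by $A_{k+1}^m$, we obtain
\[
B_{k+1}-B_k\le\frac{(p+1)^q}{\tau^qA_{k+1}^m}\le\frac2c\,(p+1)^q(2M)^m(\Phi_k-\Phi_{k+1}).
\]
Summation gives $B_k\le(p+1)^q(2M)^mR^2/c$. It remains to use $\Delta(y_k)\le R^2/(2A_k)$ and $1/A_k=B_k^{1/m}k^{-(3p+1)/2}$.
\end{proof}

The hyperfast method of \cite{KG} takes $p=3$, $H_3=\frac32L_3$ and $\gamma=\frac16$. Then $M=L_3$ and $c=\frac14$, and the bound is $1024\,L_3R^4/k^5$. Theorem~\ref{thm:search} counts completed iterations and says nothing about the cost of the search, whereas Theorem~\ref{thm:main} counts every oracle call.

\section{Conclusion}\label{sec:concl}

The hyperfast bound follows from two elementary facts. First, the regularized Hessians at the two ends of a step agree within a factor of two, so one Hessian serves a whole subproblem. Second, the increase of $k^5/A_k$ caused by damping is paid for by the decrease of the energy, which is inequality \eqref{eq:key}. That inequality is linear because, for a quartic proximal term, both sides are governed by the squared length of the step. The resulting number of Hessians has the order of the lower bound in \cite{ASS}. We have not treated the extension in \cite{KG} to sums of two functions by sliding.

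\begin{thebibliography}{99}

\bibitem{Adil}
D.~Adil, B.~Bullins, A.~Jambulapati, and A.~Sidford.
Convex optimization with $p$-norm oracles. arXiv:2410.24158, 2024.

\bibitem{Agafonov}
A.~Agafonov, A.~Ashabokov, D.~Kamzolov, A.~D'yakonov, A.~Gasnikov, and M.~Tak\'a\v{c}.
Matching the lower bounds: stochastic contracting cubic Newton and its optimal acceleration. arXiv:2610.11693, 2026.

\bibitem{ASS}
Y.~Arjevani, O.~Shamir, and R.~Shiff.
Oracle complexity of second-order methods for smooth convex optimization.
\emph{Math. Program.}, 178:327--360, 2019.

\bibitem{BBT}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Math. Oper. Res.}, 42(2):330--348, 2017.

\bibitem{Bubeck}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford.
Near-optimal method for highly smooth convex optimization.
In \emph{Conference on Learning Theory}, pages 492--507, 2019.

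\bibitem{Carmon}
Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford.
Optimal and adaptive Monteiro--Svaiter acceleration. arXiv:2205.15371, 2022.

\bibitem{Chen}
L.~Chen, C.~Liu, L.~Luo, J.~C.~S. Lui, and J.~Zhang.
Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

\bibitem{Dorn}
Y.~Dorn.
Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

\bibitem{Joint}
A.~Gasnikov, P.~Dvurechensky, E.~Gorbunov, E.~Vorontsova, D.~Selikhanovych, C.~A. Uribe, B.~Jiang, H.~Wang, S.~Zhang, S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford.
Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives.
In \emph{Conference on Learning Theory}, pages 1392--1393, 2019.

\bibitem{KG}
D.~Kamzolov and A.~Gasnikov.
Near-optimal hyperfast second-order method for convex optimization and its sliding. arXiv:2002.09050, 2020.

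\bibitem{KovGas}
D.~Kovalev and A.~Gasnikov.
The first optimal acceleration of high-order methods in smooth convex optimization. arXiv:2205.09647, 2022.

\bibitem{LFN}
H.~Lu, R.~M. Freund, and Yu.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM J. Optim.}, 28(1):333--354, 2018.

\bibitem{MS}
R.~D.~C. Monteiro and B.~F. Svaiter.
An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods.
\emph{SIAM J. Optim.}, 23(2):1092--1125, 2013.

\bibitem{NesImpl}
Yu.~Nesterov.
Implementable tensor methods in unconstrained convex optimization.
\emph{Math. Program.}, 186:157--183, 2021.

\bibitem{NesSuper}
Yu.~Nesterov.
Superfast second-order methods for unconstrained convex optimization.
\emph{J. Optim. Theory Appl.}, 191:1--30, 2021.

\bibitem{NesSearch}
Yu.~Nesterov.
Inexact high-order proximal-point methods with auxiliary search procedure.
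\emph{SIAM J. Optim.}, 31(4):2807--2828, 2021.

\bibitem{NesProx}
Yu.~Nesterov.
Inexact accelerated high-order proximal-point methods.
\emph{Math. Program.}, 197:1--26, 2023.

\end{thebibliography}

\end{document}
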